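\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,booktabs}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\Va}{\mathcal{V}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\skolem}{\textup{\textsc{Skolem}}}
\newcommand{\spinv}{\textup{\textsc{SPInv}}}
\newcommand{\ptp}{\textup{\textsc{P2P}}}
\newcommand{\hit}{\textup{\textsc{Hit}}}
\newcommand{\rel}{\textup{\textsc{Rel}}}
\newcommand{\tower}{\textup{\textsc{Tower}}}
\newcommand{\pspace}{\textup{\textsc{PSpace}}}
\newcommand{\problembox}[1]{\par\medskip\noindent
  \fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\medskip}

\begin{document}
\title{Three Operations Make Strong Invariants as Hard as They Get}
\author{Claude}
\date{Autonomous unpublished manuscript}
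\subtitle{On Single-Path Loops with Many Variables and One Multiplication}

\begin{abstract}
M\"ullner, Moosbrugger and Kov\'acs reduced the \textsc{Skolem} problem and polynomial reachability to computing the strongest polynomial invariant of a single-path polynomial loop.
We show that both problems, and the general invariant problem itself, reduce to the invariant problem for the recurrences
$z_n=z_{n-L}(z_{n-L-1}+z_{n-L-4})+c_n$,
where the initial values and the periodic sequence $c$ take only the values $0$ and $1$.
The corresponding loops have unboundedly many variables but perform just three arithmetic operations per iteration.
Deciding whether consecutive terms of such a recurrence satisfy any polynomial relation is \tower-hard, although reachability for these loops is in \pspace.
Finally, we locate the point at which invariants become non-elementary: the strongest invariant is computable in elementary time for loops with one operation, but not for loops with two.
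Whether it is computable in general remains open.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The polynomial equations that hold throughout the run of a loop form an ideal, and a basis of this ideal is the loop's strongest polynomial invariant.
Such a basis can be computed when all updates are affine~\cite{Kovacs08,HOPW23}.
It cannot be computed when polynomial updates are combined with nondeterministic branching~\cite{HOPW23}.
Between these results lies the following problem, which goes back to~\cite{MOS04}.

\problembox{The \spinv{} Problem: Given a polynomial map $F$ over $\Q$ and a rational initial state, compute a basis of the ideal of polynomials vanishing on all states of the loop $\vec x\gets F(\vec x)$.}

The main theorem of M\"ullner, Moosbrugger and Kov\'acs~\cite{MMK24} is the chain of reductions
\begin{equation}\label{eq:old}
\skolem\le\ptp\le\spinv .
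\end{equation}
Here \skolem{} asks whether a linear recurrence sequence has a zero, and \ptp{} asks whether a single-path polynomial loop reaches a given state.

\paragraph{Problem setting.}
The chain~\eqref{eq:old} leaves two questions.
First, the loops it constructs need more and more arithmetic as the instances grow.
One might hope that \spinv{} is easier for loops that are almost affine, or that never subtract.
Second, the hardness is relative to \skolem, for which a decidability proof has now been announced~\cite{JianHe26}.
This calls for unconditional bounds.

We address both questions by counting the additions, subtractions and multiplications in the loop body.
Copying a variable is free, and the number of variables is part of the input.
Our central objects are the recurrences
\begin{equation}\label{eq:lag}
z_n=z_{n-L}\,\bigl(z_{n-L-1}+z_{n-L-4}\bigr)+c_n\qquad(n\ge L),
\end{equation}
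where $c$ is a periodic sequence of bits.
A \emph{lag loop} stores the last $L+4$ terms and one period of $c$.
It performs one multiplication and two additions per iteration.
We call it \emph{binary} if its initial values are bits as well.

\paragraph{From three operations to all loops.}
We show that every instance of \spinv{} reduces to a binary lag loop.
An algorithm for this one family of recurrences would therefore solve the whole problem.
For the reduction from \ptp, a single bit of information about the invariant suffices.

\problembox{The \rel{} Problem: Given a binary lag loop, is there a nonzero polynomial $p$ in two variables such that $p(z_n,z_{n+1})=0$ for all $n$?}

\noindent
Variable elimination answers \rel{} from the strongest invariant.
Writing $\spinv_3$ for the restriction of \spinv{} to binary lag loops, we strengthen~\eqref{eq:old} to
\[
\skolem\le\ptp\le\rel\le\spinv_3\equiv\spinv ,
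\]
and we prove that \rel{} is \tower-hard.
In particular, no tower of exponentials of fixed height bounds the time needed to decide it.

\paragraph{Our contributions.}
All results concern unguarded single-path loops over $\Q$ with a given initial state.
\begin{itemize}
\item Section~\ref{sec:sim} shows that lag loops with rational initial values simulate all polynomial loops exactly (Theorem~\ref{thm:sim}).
\item Section~\ref{sec:hard} reduces \spinv{} to $\spinv_3$ (Theorem~\ref{thm:complete}) and \ptp{} to \rel{} (Theorem~\ref{thm:rel}).
\item Section~\ref{sec:lower} proves that \rel{} is \tower-hard, while \ptp{} for binary lag loops is in \pspace{} (Theorem~\ref{thm:tower}).
It also shows that \spinv{} has no elementary algorithm for loops with two operations (Theorem~\ref{thm:two}), but has one for loops with one operation (Theorem~\ref{thm:one}).
\end{itemize}
We do not decide whether \spinv{} is computable.
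None of our proofs depends on the status of \skolem.

\section{Preliminaries}\label{sec:prelim}

We let $\N=\{0,1,\dots\}$, and write $\Qbar\subset\mathbb C$ for the algebraic numbers and $v_p$ for the $p$-adic valuation.

\subsection{Program Models}

A \emph{loop} $\Lp$ consists of a polynomial map $F\colon\Q^k\to\Q^k$ and a state $\vec x(0)\in\Q^k$.
Its run is $\vec x(n)=F^n(\vec x(0))$.
The map is given by a straight-line program, called the \emph{body}.
Each \emph{operation} of the body adds, subtracts or multiplies two arguments, which are variables, rational constants or earlier results.
All variables are then simultaneously assigned a variable, a constant or a result.
Polynomials given as sums of monomials can be put in this form in polynomial time.

A loop is \emph{plain} if its body uses neither constants nor subtraction.
Every loop becomes plain when its constants, together with $-1$, are stored in extra variables.
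A plain loop is \emph{binary} if its initial values lie in $\{0,1\}$.
Its run then stays in $\N^k$.

If $c$ has period $P$, the state of the lag loop for~\eqref{eq:lag} at time $j$ is
\[
(z_{j-4},\dots,z_{j+L-1};\ c_{j+L},\dots,c_{j+L+P-1}).
\]
We call the two parts the \emph{window} and the \emph{ring}.
An iteration computes $z_{j+L}$, shifts the window and rotates the ring.

\subsection{Algebraic Geometry \& Strongest Invariants}

The \emph{invariant ideal} $\Id(\Lp)\subseteq\Qbar[\vec x]$ consists of the polynomials that vanish on the run.
Its zero set $\Va(\Lp)$ is the Zariski closure of the run.
We use the following standard facts.
Elimination ideals, saturations and radicals of ideals defined over $\Q$ are computable in elementary time~\cite{Dube90,KrickLogar91}.
Over $\Qbar$, dimensions and closures of polynomial images of algebraic sets are computable, and inclusion and irreducibility are decidable~\cite{CLO97,Seidenberg74}.
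By the \emph{B\'ezout inequality}, a subset of $\Qbar^K$ defined by polynomials of degree at most $D\ge1$ has at most $D^K$ irreducible components~\cite{Heintz83}.

\subsection{Reachability \& Complexity}

Put $\tow(0)=1$ and $\tow(m+1)=2^{\tow(m)}$.
The class \tower{} contains the problems decidable in time $\tow(e(n))$ for some elementary function $e$.
Hardness for it refers to elementary many-one reductions, and a \tower-hard problem has no elementary algorithm~\cite{Schmitz16}.
Our reductions pass through one auxiliary problem.

\problembox{The \hit{} Problem: Given a loop and a straight-line program for a polynomial $h$, is $h(\vec x(n))=0$ for some $n\in\N$?}

\noindent
\skolem{} is the case in which $F$ and $h$ are linear.
\ptp{} with target $\vec t$ is the case $h=\sum_i(x_i-t_i)^2$.

\section{Simulating Polynomial Loops with Three Operations}\label{sec:sim}

Cutting the sequence~\eqref{eq:lag} into rows turns it into a one-dimensional cellular automaton.
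For a finitely supported row $Z$ indexed by $\Z$, its rule is
\[
\Phi(Z)(q)=Z(q)\,\bigl(Z(q-1)+Z(q-4)\bigr).
\]
Thus two nonzero cells interact only if their distance is $1$ or $4$.
In that case their product is contributed to the right one of the two.

\paragraph{Our simulation.}
A \emph{layout} is a row in which finitely many cells, the \emph{pebbles}, carry polynomials in $\vec x$, and all other cells are $0$.
A \emph{move} writes $1$ into finitely many other cells, the \emph{posts}, and then applies $\Phi$.
Pebbles will hold the data, and the sequence $c$ will supply the posts.

Table~\ref{tab:gadgets} lists the move sequences we need.
We write $x@q$ for a pebble $x$ in cell $q$, and label each arrow with its posts.
Every entry is checked by listing the occupied pairs at distance $1$ or $4$.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{ll}
\toprule
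wait & $x@0\xrightarrow{-1}x@0$\\
shift & $x@0\xrightarrow{1}x@1$\\
delete & $x@0\xrightarrow{\emptyset}$ nothing\\
copy & $x@0\xrightarrow{1,4}(x@1,\,x@4)\xrightarrow{-3,8}(x@1,\,x@8)$\\
add & $(x@0,\,y@7)\xrightarrow{4,6}(x@4,\,y@7)\xrightarrow{8}(x+y)@8$\\
multiply & $(x@0,\,y@8)\xrightarrow{4}(x@4,\,y@8)\xrightarrow{\emptyset}xy@8$\\
swap & $(x@(4j-4),\,y@10)\xrightarrow{4j,\,6}(x@4j,\,y@10)$ \ for $j=1,\dots,5$\\
probe & two moves of swap, then $(x@8,\,y@10)\xrightarrow{9}(x@9,\,y@10)\xrightarrow{\emptyset}xy@10\xrightarrow{\emptyset}$ nothing\\
\bottomrule
\end{tabular}
\medskip
\caption{Gadgets. Pebbles occupy neighbouring cells only in the probe, and there only once.}
\label{tab:gadgets}
\end{table}

\begin{example}
The first move of \emph{add} occupies the cells $0,4,6,7$.
The interacting pairs are $(0,4)$ and $(6,7)$, so $x$ jumps to cell $4$ while $y$ stays.
The second move occupies $4,7,8$.
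Now the pairs $(4,8)$ and $(7,8)$ both contribute to cell $8$, which receives $x+y$.
\end{example}

\paragraph{Correctness of the simulation.}
Let $[y_1,\dots,y_k]$ denote the layout with $y_i$ in cell $30i$.

\begin{lemma}\label{lem:round}
Let $F_1,\dots,F_k,X,Y\in\N[x_1,\dots,x_k]$ be computed by a straight-line program without constants or subtraction.
In polynomial time one can find a sequence of moves that turns $[x_1,\dots,x_k]$ into the translate of $[F_1,\dots,F_k]$ by some $s\ge0$, such that:
\begin{enumerate}
\item[(a)] all occupied cells have nonnegative index;
\item[(b)] exactly once, two pebbles occupy neighbouring cells, and they then carry $X$ and $Y$, in this order;
\item[(c)] exactly once, three posts of one move lie within seven consecutive cells.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{gap} is the distance between consecutive pebbles.
Suppose all gaps are at least $7$.
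Then each pebble can wait or shift independently, since the cells used for different pebbles are at distance at least $5$.
Shifting exactly the pebbles to the right of a gap lengthens it by one.
Shifting exactly those to its left shortens it by one.
So the gaps can be set to any values that are at least $7$.

To apply one of the last six gadgets, give the gap between its two arguments, if it has two, the value in the table.
Set all other gaps to $30$, and let the other pebbles wait.
In the coordinates of the table, the gadget occupies only cells in $[-3,20]$, while all other occupied cells lie outside $[-29,28]$.
Hence there is no interference.
Afterwards all gaps lie between $7$ and $70$.

We can therefore edit the list of labels by deleting or duplicating an entry, and by swapping, adding, multiplying or probing adjacent entries.
Each edit takes a number of moves linear in the length of the list.
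For each operation of the program, duplicate its arguments, swap the duplicates to the right end and combine them.
Next bring duplicates of $X,Y$ to the right end and probe them.
Finally append duplicates of $F_1,\dots,F_k$, delete the rest and set all gaps to $30$.
This gives~(b).

The position of the leftmost pebble never decreases.
So $s\ge0$, and all cells used so far have index at least $27$.
No move so far has three posts within seven consecutive cells.
Indeed, posts of waiting or shifting pebbles are at distance at least $5$ from each other, and a gadget uses at most two posts at a time, at distance at least $9$ from all others.
Now prepend one move in which all pebbles wait and extra posts are put at $0,3,6$.
These posts interact with nothing and vanish.
This gives~(a) and~(c).
\end{proof}

\begin{theorem}[Universality of Lag Loops]\label{thm:sim}
Let $\Lp$ be a plain loop, and let $X,Y$ be computed from its variables without constants or subtraction.
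In polynomial time one can construct a lag loop $\Lp'$, of period $P$, and an affine embedding $\iota$ with the following properties.
\begin{enumerate}
\item[(i)] Each $x_i$ occurs exactly once as a coordinate of $\iota(\vec x)$, in the window.
All other coordinates are constants in $\{0,1\}$.
\item[(ii)] The state of $\Lp'$ at time $Pn$ is $\iota(\vec x(n))$.
At times not divisible by $P$, the ring differs from its initial content.
\item[(iii)] Every pair $(X(\vec x(n)),Y(\vec x(n)))$ occurs as a pair $(z_j,z_{j+1})$.
All other pairs of consecutive terms have an entry in $\{0,1\}$.
\end{enumerate}
In particular, $\Va(\Lp)=\iota^{-1}(\Va(\Lp'))$, and $\Lp'$ is binary if $\Lp$ is.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:round} to the body of $\Lp$.
Say it yields $T$ moves, which occupy only cells in $[0,R]$.
Start from $[\vec x(0)]$ and repeat these moves forever, translating them by $s$ each time.
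Let $C_t$ be the indicator function of the posts of move $t\in\N$, and let $Z_t$ be the row just before $\Phi$ is applied in that move.
Then
\begin{equation}\label{eq:rows}
Z_{t+1}=\Phi(Z_t)+C_{t+1},\qquad C_{t+T}(q+s)=C_t(q).
\end{equation}
Use the second identity to define $C_t$ for negative $t$ as well.
Put
\[
L=R+7,\qquad P=LT+s,\qquad z_n=\sum_{t\ge0}Z_t(n-Lt),\qquad c_n=\sum_{t\in\Z}C_t(n-Lt).
\]
In both sums, summand $t$ is supported in $\ell_t+[0,R]$, where $\ell_t=Lt+s\lfloor t/T\rfloor$.
Since $\ell_{t+1}-\ell_t\ge L$, these intervals are at distance at least $7$ from each other.
Hence $c$ is a sequence of bits, and by~\eqref{eq:rows} it has period $P$.
Moreover, different summands of $z$ do not interact under $\Phi$.
For $n\ge L$ only summands with $t\ge1$ contribute to $z_n$ and $c_n$, so
\[
z_n=\sum_{t\ge0}\Phi(Z_t)(n-L-Lt)+c_n=\Phi(z)(n-L)+c_n .
\]
This is~\eqref{eq:lag}. Let $\Lp'$ be the corresponding lag loop.

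At time $Pn=\ell_{nT}$ the window covers the positions $Pn+[-4,L-1]$.
It meets only row $nT$, which consists of a translate of $[\vec x(n)]$ and of the posts of the first move.
The ring has its initial content.
This defines $\iota$, and proves~(i) and the first part of~(ii).
By Lemma~\ref{lem:round}(c), exactly once per period the sequence $c$ has three ones within seven consecutive positions.
So $P$ is its least period, which proves the second part of~(ii).
Property~(iii) follows from Lemma~\ref{lem:round}(b), because all cells other than pebbles hold $0$ or $1$.

By~(ii), $\Va(\Lp')$ is the union of $\iota(\Va(\Lp))$ and finitely many algebraic sets on which the ring has some other constant content.
The latter sets miss the image of $\iota$.
\end{proof}

Since $z_{Pn+30}=x_1(n)$, every polynomial recursive sequence over $\Q$ is an arithmetic subsequence of a solution of~\eqref{eq:lag} with rational initial values.

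\section{Hardness of Strongest Invariants with Three Operations}\label{sec:hard}

To reach binary lag loops, we must remove negative numbers and fractions.
We use an encoding that is standard for arithmetic circuits; see, for example,~\cite{ABKM09}.

\begin{lemma}\label{lem:binary}
From a loop $\Lp$ one can construct in polynomial time a binary loop $\Lp^+$ whose variables include $u_i,v_i,w_i$ for $1\le i\le k$, such that for all $n$
\begin{equation}\label{eq:decode}
w_i(n)\ge1,\qquad x_i(n)=x_i(0)+\frac{u_i(n)-v_i(n)}{w_i(n)} .
\end{equation}
\end{lemma}

\begin{proof}
Translate the coordinates so that the initial state is $\vec 0$.
Represent $(u-v)/w$ by the triple $(u,v,w)\in\N^3$ with $w\ge1$, starting from $(0,0,1)$.
Negation exchanges $u$ and $v$.
The sum and product of $(u,v,w)$ and $(u',v',w')$ are
\[
(uw'+u'w,\ vw'+v'w,\ ww')\qquad\text{and}\qquad(uu'+vv',\ uv'+u'v,\ ww').
\]
Keep $0$ and $1$ in two extra variables.
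The triples of the constants are computed from these by doubling and adding.
\end{proof}

\begin{theorem}[Completeness of $\spinv_3$]\label{thm:complete}
From a loop $\Lp$ one can construct in polynomial time a binary lag loop $\Lp'$ such that a basis of $\Id(\Lp)$ is computable from $\Lp$ and any basis of $\Id(\Lp')$.
Hence $\spinv\equiv\spinv_3$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sim} to $\Lp^+$, with any two variables as $X,Y$.
Substituting $\iota$ into a basis of $\Id(\Lp')$ and taking the radical gives $\Id(\Lp^+)$.
With a fresh variable $y$, let $J$ be the ideal generated by
\[
\Id(\Lp^+),\qquad 1-y\,w_1\cdots w_k,\qquad w_i\,(x_i-x_i(0))-u_i+v_i\quad(1\le i\le k).
\]
We claim that $J\cap\Qbar[\vec x]=\Id(\Lp)$, so that one elimination completes the reduction.

All generators vanish on the joint run of $\Lp$ and $\Lp^+$, with $y=1/(w_1\cdots w_k)$.
This gives one inclusion.
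Conversely, let $p\in\Id(\Lp)$ have degree $d$.
Substitute~\eqref{eq:decode} into $p$ and multiply by $(w_1\cdots w_k)^d$.
The result is a polynomial in $\Id(\Lp^+)$ that is congruent to $(w_1\cdots w_k)^d\,p$ modulo $J$.
Since $w_1\cdots w_k$ is invertible modulo $J$, we get $p\in J$.
\end{proof}

\paragraph{Our reduction for $\ptp\le\rel$.}
Fix an instance $(\Lp,h)$ of \hit.
Following~\cite{MMK24}, add a variable $f$ with $f(0)=1$ and update $f\gets f\cdot h(\vec x)$.
If the instance is positive, $f$ is eventually zero.
Otherwise it is never zero.
Apply Lemma~\ref{lem:binary}, and let $(u,v,w)$ be the triple for $f$, so that $wf=u+w-v$.
Add a counter $e$ with $e(n)=n$, and let $\sigma$ be the number of operations of the resulting binary loop.
Finally add a variable $\theta$ with $\theta(0)=1$, and define
\[
\boxed{\theta\gets(\theta+1)^{2^{\sigma+1}}}\qquad
\boxed{X=e\,(u+w)+\theta}\qquad
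\boxed{Y=e\,v+\theta}
\]
The power takes $\sigma+1$ squarings.
Theorem~\ref{thm:sim} now yields a binary lag loop, which is our instance of \rel.

\paragraph{Correctness of $\ptp\le\rel$.}
The variables $e$ and $\theta$ grow at such different rates that a relation between $X$ and $Y$ can only come from $f$ becoming zero.

\begin{theorem}[Hardness of \rel]\label{thm:rel}
\hit, and hence \skolem{} and \ptp, reduce in polynomial time
\begin{enumerate}
\item[(i)] to \rel, and
\item[(ii)] to \ptp{} for lag loops whose initial values are bits, except for a single $-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $X_n,Y_n$ for the values of $X,Y$ at time $n$.
The pairs with an entry in $\{0,1\}$ lie on four lines.
By Theorem~\ref{thm:sim}(iii), the \rel{} instance is therefore positive exactly when a nonzero polynomial vanishes at all points $(X_n,Y_n)$.
Equivalently, one vanishes at all points $(\delta_n,Y_n)$, where $\delta_n=X_n-Y_n=n\,w(n)f(n)$.

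If the \hit{} instance is positive, then $\delta_n$ takes finitely many values, so such a polynomial exists.

Otherwise $w(n)f(n)$ is a nonzero integer, and $|\delta_n|\ge n$.
One operation at most squares an upper bound $M\ge2$ on the values computed so far.
Thus all variables except $\theta$ are at most $M_n=2^{2^{\sigma n}}$ at time $n$.
By induction, $\theta(n)+1\ge2^{2^{(\sigma+1)n}}$.
Consequently
\[
n\le|\delta_n|\le2M_n^2,\qquad Y_n\ge M_n^{2^n}-1 .
\]
Consider $p=\sum_{j\le r}p_j(\delta)\,Y^j$ with $p_r\ne0$.
Since $|\delta_n|\to\infty$, the values $|p_r(\delta_n)|$ are eventually bounded below by a positive constant.
For $j<r$ we have $p_j(\delta_n)/Y_n\to0$.
So $p(\delta_n,Y_n)\ne0$ for large $n$, and the \rel{} instance is negative.

(ii) Represent each variable of $\Lp$ by an integer numerator and denominator, and evaluate the body and $h$ by the rules for unreduced fractions.
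Multiply all new numerators and denominators by the numerator of $h(\vec x)$.
Until $h$ vanishes, the fractions are correct and their denominators are nonzero.
One step after $h$ first vanishes, the state is $\vec 0$.
So this integer loop reaches $\vec 0$ exactly when the \hit{} instance is positive.

Translate its initial state to the origin.
Make it plain by computing all constants and negations from two extra variables holding $1$ and $-1$.
Let $\vec t$ be the translated target, extended by these two values.
By Theorem~\ref{thm:sim}(i) and~(ii), the associated lag loop has the required initial values, and it reaches $\iota(\vec t)$ exactly when the plain loop reaches $\vec t$.
\end{proof}

\paragraph{Computing only the dimension.}
A standard Noetherian argument lets us weaken the output required in Theorem~\ref{thm:complete} to one integer.

\begin{corollary}\label{cor:dim}
\spinv{} is computable if and only if $\dim\Va(\Lp)$ is computable for binary lag loops $\Lp$.
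\end{corollary}

\begin{proof}
A basis determines the dimension effectively.
For the converse, by Theorem~\ref{thm:complete} it suffices to compute $\Va(\Lp)$ from $\Lp$ and $d=\dim\Va(\Lp)$.

The closures of the tails $\{\vec x(n):n\ge N\}$ decrease, so they stabilize at a nonempty set $V$.
It differs from $\Va(\Lp)$ by finitely many points, and so has dimension $d$.
As $F(V)$ is dense in $V$, taking closures of images under $F$ permutes the irreducible components of $V$.
Each component contains a state of the run.
Hence there are $N\ge0$, $r\ge1$ and an irreducible set $W$ of dimension $d$ with $\vec x(N)\in W$ and $F^r(W)\subseteq W$.
These conditions are decidable, so enumeration finds some triple $(N,r,W)$ satisfying them.

For any such triple, the closure $W'$ of $\{\vec x(N+rn):n\in\N\}$ lies in $W$, and
\[
\Va(\Lp)=\{\vec x(n):n<N\}\cup\bigcup_{j<r}\overline{F^j(W')} .
\]
Thus $\dim W'\ge d$, which forces $W'=W$.
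The right-hand side is now computable.
\end{proof}

\section{Unconditional Lower Bounds}\label{sec:lower}

We first give an explicit two-operation loop with an extremely long transient.
It yields a lower bound on the degrees of invariants, and it serves as a timer in our \tower-hardness proof.

\subsection{Hardness for Loops with Two Operations}

Let $\chi(n)\in\{0,1,-1\}$ be the residue of $n$ modulo $3$.
For $m\ge1$ put $L=3m+3$, and consider
\begin{equation}\label{eq:two}
\boxed{z_n=z_{n-L}\,z_{n-L-1}+\chi(n)\qquad(n\ge L)}
\end{equation}
with $z_0=0$ and $z_{-1}=z_1=\dots=z_{L-1}=2$.
Let $\Lp_m$ be the loop whose state at time $j$ is
$(z_{j-1},\dots,z_{j+L-1};\chi(j),\chi(j+1),\chi(j+2))$.
It has $3m+7$ variables, and performs one multiplication and one addition.

For $0\le i\le m$, write $b_i(t),a_i(t),d_i(t)$ for the three consecutive terms starting at $z_{Lt+3i}$.
Then $b_0$ is identically zero, and~\eqref{eq:two} reads
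\[
a_i\gets a_ib_i+1,\qquad d_i\gets d_ia_i-1,\qquad b_{i+1}\gets b_{i+1}d_i\quad(i<m).
\]
The variable $d_i$ grows while $b_i$ is nonzero.
Afterwards it counts down, and it annihilates $b_{i+1}$ on passing through zero.

\begin{example}
The sequence $d_0$ is $2,3,2,1,0,-1,\dots$, so $b_1$ is $2,4,12,24,24,0,0,\dots$.
Meanwhile $d_1$ takes the values $2$, $3$, $14$, $293$, $74128$, $450179343$.
Its next value exceeds $6\cdot10^{13}$, and only then does it start counting down.
\end{example}

\begin{lemma}\label{lem:timer}
There are integers $T_0=0$ and $T_{i+1}>2^{T_i+1}$ such that, for $0\le i\le m$:
\begin{enumerate}
\item[(a)] $b_i(t)\ge1$ for $t<T_i$, and $b_i(t)=0$ for $t\ge T_i$;
\item[(b)] $d_i(t)\ge2^t+1$ for $t\le T_i+1$, and $d_i(t+1)=d_i(t)-1$ for $t\ge T_i+1$.
\end{enumerate}
In particular, $T_m\ge\tow(m)$.
All of $a_i(t),b_i(t),d_i(t)$ are integers of absolute value at most $2^{3^t}$.
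\end{lemma}

\begin{proof}
Statement~(a) holds for $i=0$.
If it holds for $i$, then $a_i(t)\ge2$ for $t\le T_i$ and $a_i(t)=1$ for $t>T_i$.
This gives~(b) for $i$ by induction on $t$.
So $d_i$ is positive until it vanishes at time $T_i+1+d_i(T_i+1)$.
Hence~(a) holds for $i+1$ with $T_{i+1}=T_i+2+d_i(T_i+1)$.
The size bound follows from $M^2+1\le M^3$ for $M\ge2$.
\end{proof}

\begin{theorem}[Two Operations Are Non-Elementary]\label{thm:two}
Every basis of $\Id(\Lp_m)$ contains a polynomial of degree at least $\tow(m)^{1/(3m+7)}$.
Hence \spinv{} has no elementary algorithm for loops with two operations, even if bases may be output as straight-line programs.
\end{theorem}

\begin{proof}
Let $p$ be the polynomial whose value at time $j$ is $z_j\,(1-\chi(j)^2)$.
It is nonzero exactly when $z_j$ is a nonzero value of some $b_i$.
By Lemma~\ref{lem:timer}, this happens at finitely many times, and at least $T_m$ times.
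The states at these times are distinct, since a repeated state would recur infinitely often.
The set $\Va(\Lp_m)$ consists of these finitely many states and a closed subset of $\{p=0\}$.
So it has at least $T_m$ isolated points.
If a basis has maximal degree $D$, the B\'ezout inequality gives $D^{3m+7}\ge T_m$.
Finally, a straight-line program for a polynomial of degree $D$ has at least $\log_2D$ operations.
\end{proof}

\subsection{Hardness for Loops with Three Operations}

Theorem~\ref{thm:two} rests on the size of the output.
With a third operation, hardness persists for a yes-or-no question.

\paragraph{Our simulation of counter machines.}
In a counter machine, each control state has either one outgoing transition, of type $\mathrm{inc}_i$ or $\mathrm{skip}$, or two, of types $\mathrm{zero}_i$ and $\mathrm{dec}_i$.
In the latter case, $\mathrm{zero}_i$ is taken exactly when counter $i$ is zero.
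The counters start at zero, and the halting state has a $\mathrm{skip}$ transition to itself.

Moosbrugger~\cite{Moosbrugger26} simulates such machines on the lengths of integers.
We use a $2$-adic analogue.
There is a variable $y_i$ for each counter, initially $1$.
There is a variable $q_\ell$ for each control state $\ell$, initially $1$ for the initial state and $0$ otherwise.
Give a transition out of $\ell$ the weight $q_\ell y_i$ if its type is $\mathrm{zero}_i$, the weight $q_\ell(1+y_i)$ if its type is $\mathrm{dec}_i$, and the weight $q_\ell$ otherwise.
Let $I_i$ and $D_i$ be the total weights of the transitions of types $\mathrm{inc}_i$ and $\mathrm{dec}_i$.
The updates are
\[
\boxed{q_\ell\gets\text{total weight of the transitions into }\ell}\qquad
\boxed{y_i\gets y_i\,(1+I_i^2)\,(1-D_i^2/2)}
\]

\begin{lemma}\label{lem:machine}
At every time all variables are integers, $q_\ell$ is odd exactly for the current control state, and $v_2(y_i)$ is the value of counter $i$.
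\end{lemma}

\begin{proof}
The claim holds initially.
If it holds at some time, the transition taken next is the only one with odd weight.
This proves the claim about $q_\ell$ at the next time.
The factor $1+I_i^2$ is an integer of valuation $1$ if $I_i$ is odd, and of valuation $0$ otherwise.
The factor $1-D_i^2/2$ is an odd integer if $D_i$ is even.
If $D_i$ is odd, it is half an odd integer, and $y_i$ is even because counter $i$ is being decremented.
\end{proof}

\begin{theorem}[\tower-Hardness of \rel]\label{thm:tower}
\rel{} is \tower-hard.
So is \ptp{} for lag loops whose initial values are bits, except for a single $-1$.
For binary lag loops, \ptp{} is in \pspace.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rel}, both lower bounds follow once every language $A$ in \tower{} is reduced to \hit.
Counter machines simulate Turing machines with elementary overhead~\cite{Minsky67}.
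From an input word we can thus compute, in elementary time, a counter machine and a number $m\ge1$ with the following property.
If the word is in $A$, the machine never reaches its halting state.
Otherwise it first does so at a time $\tau$ with $2\tau+5\le\tow(m)$.

Run the simulation above in parallel with the variables $a_i,b_i,d_i$ of Lemma~\ref{lem:timer}.
Add two variables $g,r$, initially $0$, and a polynomial $h$:
\[
\boxed{g\gets g^9+q_{\mathrm{halt}}/2}\qquad
\boxed{r\gets r+b_m\,g}\qquad
\boxed{h=r^2+d_m}
\]
Put $N=T_m-1$.
From time $T_m$ on, $r$ has the constant value $\rho=\sum_{t\le N}b_m(t)g(t)$.
By Lemma~\ref{lem:timer}(b), $h$ is positive up to time $T_m+1$, and afterwards $d_m$ descends through all nonpositive integers.
So $h$ vanishes at some time if and only if $\rho^2\in\Z$, that is, if and only if $\rho\in\Z$.

If the machine never halts, then $q_{\mathrm{halt}}$ is always even.
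All $g(t)$ are then integers, and $\rho\in\Z$.

Otherwise $g(t)\in\Z$ for $t\le\tau$, and $v_2(g(t))=-9^{t-\tau-1}$ for $t>\tau$.
Put $E=9^{N-\tau-2}$.
Since $N\ge2\tau+4$, we have $E\ge3^N$.
Every summand of $\rho$ with $t<N$ has valuation at least $-E$.
As $1\le b_m(N)\le2^{3^N}$, the last summand has valuation at most $3^N-9E\le-8E$.
Hence $v_2(\rho)<0$, and $\rho\notin\Z$.

For the upper bound, a binary loop can only reach targets with coordinates in $\N$.
Let $B$ exceed all coordinates of such a target.
Truncation $x\mapsto\min(x,B)$ is compatible with addition and multiplication on $\N$.
The truncated run therefore follows a deterministic system on $\{0,\dots,B\}^k$, and it meets the target exactly when the true run does.
Its first $(B+1)^k$ steps can be examined in polynomial space.
\end{proof}

Thus, on binary lag loops, the invariant query \rel{} is strictly harder than reachability.

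\subsection{Computability for Loops with One Operation}

The bound of two operations in Theorem~\ref{thm:two} is optimal.
To prove this we use two classical results.
The first is the Skolem--Mahler--Lech theorem~\cite{EPSW03}: a sum $\sum_ip_i(n)\lambda_i^n$ with polynomials $p_i$ and nonzero $\lambda_i\in\Qbar$, no quotient of two of which is a root of unity other than $1$, is identically zero or has finitely many zeros.
The second is the unit equation theorem~\cite{Evertse84}: for nonzero algebraic $\gamma_i$, the equation $\sum_i\gamma_ig_i=1$ has finitely many solutions without vanishing subsums in any finitely generated subgroup of $\Qbar^\times$.

\begin{theorem}[One Operation Is Elementary]\label{thm:one}
\spinv{} is solvable in elementary time for loops with at most one operation.
\end{theorem}

\begin{proof}
Store the constants in variables.
If there is no multiplication, the loop is linear.
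Equations for $\Va(\Lp)$ are then computable in polynomial space~\cite{AKSV25}, and we take the radical.

Otherwise each $F_i$ is a monomial.
Let $M\in\N^{k\times k}$ be the matrix of exponents.
Write $x_i(0)=s_i(0)y_i(0)$ with $s_i(0)\in\{0,\pm1\}$ and $y_i(0)\in\Q_{>0}$.
Then $x_i(n)=s_i(n)y_i(n)$, where $\vec s$ and $\vec y$ both evolve under $F$.
From time $3^k$ on, $\vec s$ has a period $\pi\le3^k$.
Let $\Lambda$ consist of $1$ and the nonzero eigenvalues of $M$.
A root of unity that is a quotient of elements of $\Lambda$ has degree at most $k^2$, and hence order at most $2k^4$.
Put $Q=\pi\cdot(2k^4)!$, fix $j$ with $3^k\le j<3^k+Q$, and let $\vec\eta_n=\vec y(j+Qn)$.

For $\alpha\in\Z^k$ and a prime $p$, we have
$v_p(\vec\eta_n^{\,\alpha})=\alpha^{\mathsf T}M^{j+Qn}\,v_p(\vec y(0))$.
By the Skolem--Mahler--Lech theorem and the choice of $Q$, this sequence is constant or takes each value finitely often.
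The same then holds for $\vec\eta_n^{\,\alpha}$.
Let $\Gamma$ be the lattice of all $\alpha$ for which $\vec\eta_n^{\,\alpha}$ is constant.
By the Cayley--Hamilton theorem, constancy need only be tested for $n\le k$, so a basis of $\Gamma$ is computable by linear algebra.

We claim that the ideal of the points $\vec\eta_n$ is generated by the binomials
$\vec y^{\,\beta}-\vec\eta_0^{\,\beta-\beta'}\vec y^{\,\beta'}$ with $\beta,\beta'\in\N^k$ and $\beta-\beta'\in\Gamma$.
They vanish at these points.
Modulo them, every polynomial reduces to one whose exponents are pairwise incongruent modulo $\Gamma$.
Suppose such a polynomial is nonzero and vanishes at all $\vec\eta_n$.
Then one fixed subsum, with at least two terms, is a minimal vanishing subsum for infinitely many $n$.
By the unit equation theorem, the quotient of two of its monomials takes some value infinitely often.
Their exponents are then congruent modulo $\Gamma$, a contradiction.

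This binomial ideal is obtained from a basis of $\Gamma$ by one saturation~\cite{ES96}.
Multiplying the coordinates by $\vec s(j)$ and eliminating gives the ideal of $\{\vec x(j+Qn):n\in\N\}$.
Finally, $\Id(\Lp)$ is the radical of the product of these $Q$ ideals and the ideals of the first $3^k$ states.
The computation has a fixed number of stages, each of elementary cost.
\end{proof}

\subsection{Summary of Results}

Table~\ref{tab:summary} collects our bounds.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Operations per iteration & Strongest polynomial invariant & Reference\\
\midrule
at most one & computable in elementary time & Theorem~\ref{thm:one}\\
two & no elementary algorithm & Theorem~\ref{thm:two}\\
three, binary lag loops & equivalent to \spinv{} & Theorem~\ref{thm:complete}\\
 & the query \rel{} is \ptp-hard and \tower-hard & Theorems~\ref{thm:rel}, \ref{thm:tower}\\
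\bottomrule
\end{tabular}
\medskip
\caption{Unguarded single-path loops over $\Q$ with an unbounded number of variables.}
\label{tab:summary}
\end{table}

\section{Related Work}

\paragraph{Strongest Invariants.}
The closest earlier work is~\cite{MMK24}.
We take from it the problems \spinv{} and \ptp, and the device of a product that stays zero once a target has been met.
That device already gives \skolem-hardness with one product of variables, if arbitrary linear updates are allowed as well.
Our reductions fix the entire arithmetic of the body, and they apply to every polynomial loop.
For linear loops, strongest invariants are computable in polynomial space~\cite{AKSV25}.
Invariants of bounded degree are computable for polynomial programs~\cite{MOS04}.
Theorem~\ref{thm:two} shows that no elementary degree bound makes this approach complete, even with two operations.

\paragraph{Polynomial Recurrences.}
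Not every polynomial recursive sequence satisfies a single polynomial recurrence~\cite{CMPPS20}.
Theorem~\ref{thm:sim} shows that one fixed shape of recurrence suffices once periodic forcing and arithmetic subsequences are permitted.
Its proof follows the familiar method of routing signals through a cellular automaton~\cite{Ollinger12}.
Deciding whether a polynomial recursive sequence is identically zero is \pspace-hard~\cite{CDMP23}.
Very fast growing bounds for the related chains of ideals were studied in~\cite{NY99}.

\paragraph{Reachability.}
Moosbrugger~\cite{Moosbrugger26} proves that Positivity is undecidable for polynomial maps, using the simulation of which Lemma~\ref{lem:machine} is an analogue.
Bell~\cite{Bell26}, extending a construction of Lee and Nam, proves that it is undecidable whether the orbit of a subvariety meets another subvariety.
That construction also uses products that vanish when a counter passes a given value.
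These results need an inequality or infinitely many initial states, and they do not settle \ptp{} or \spinv.

\section{Conclusion}

One multiplication and two additions, acting on registers initialized with bits, carry the full difficulty of computing strongest polynomial invariants of single-path loops.
For these loops, even the existence of a relation between consecutive terms is \ptp-hard and \tower-hard.
Non-elementary behaviour begins at exactly two operations.
It remains open whether two operations already capture all of \spinv, and whether \spinv{} is computable.
By Corollary~\ref{cor:dim}, the latter question amounts to computing one dimension for the recurrences~\eqref{eq:lag}.

\end{document}
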